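# Memory capacity of $k$-contractive Lurie systems with applications to Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-contractive Lurie system may have many equilibria, which makes it a candidate for an associative memory. We determine, up to one symbol, how much it can store when $k$-contraction is certified by a unit gain bound on the nonlinearity and the Riccati inequality ($k$-ARI) of Ofir, Ovseevich and Margaliot. Suppose that the $k$-ARI has a solution whose condition number, after diagonal scaling, is at most $\chi$. Then any set of equilibria in which each coordinate takes at most $q$ values has fewer than $q^{1+(k-1)\chi}$ elements, whatever the state dimension. Conversely, for $k\ge2$ and a suitable dimension, there can be $q^{\lceil (k-1)\chi\rceil}$ exponentially stable equilibria of this kind. The upper bound follows from a sharp entropy inequality for finite sets whose distances are not shrunk by a given linear map. We also consider Hopfield networks whose activation slopes lie in $[0,1]$ and equal one at the origin. If the matrix measure condition for $k$-contraction holds in a diagonally scaled Euclidean norm, or in any norm when the weights are symmetric, then the network stores fewer than $2^k$ binary patterns. For $k\ge3$ it can store $\frac58 2^k$, and for $k=2$ the maximum is two.

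## 1. Introduction

Let the linear time-invariant (LTI) system $\dot x=Ax+Bu+v$, $y=Cx$, be closed by the static feedback $u=-\Phi(y)$. Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $v$ is a constant offset. The result is the Lurie system

$$\dot x=Ax-B\Phi(Cx)+v. \tag{1}$$

Many recurrent neural networks have this form. When such a network serves as an associative memory (Hopfield, 1982), each stored pattern is an equilibrium, and its entries usually come from a small alphabet. The number of patterns that can be stored is the capacity of the network.

Capacity is traditionally expressed in terms of the number of neurons $n$. The Hebbian rule stores on the order of $n/\log n$ random binary patterns (McEliece et al., 1987). Networks with exponential interactions store exponentially many (Demircigil et al., 2017). A continuous-time Hopfield network can have $3^n$ equilibria (Cheng et al., 2006).

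A contractive system has at most one equilibrium, so it cannot act as a memory. A $k$-contractive system (Muldowney, 1990; Wu et al., 2022) is only required to shrink $k$-dimensional volumes, and it may be multistable. For $k=2$ its bounded solutions still converge to equilibria (Li and Muldowney, 1995). Ofir et al. (2024) proved that (1) is $k$-contractive if $\Phi$ obeys a gain bound and the LTI system satisfies a Riccati inequality involving compound matrices, the $k$-ARI. They applied this to Hopfield networks, with associative memories as a motivation. Further conditions for $k$-contraction were given by Ofir et al. (2023) and Cecilia et al. (2023). Richardson et al. (2025) train Lurie networks under $k$-contraction constraints, again citing associative memory.

This raises a question that does not seem to have been asked: *how many patterns can a system store once it satisfies the $k$-ARI?*

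The usual consequences of volume contraction do not answer it. Bounds on the Hausdorff dimension of invariant sets (Smith, 1986) say nothing about the size of a finite set. A cone argument, as in dominance theory (Forni and Sepulchre, 2019), places the equilibria on a Lipschitz graph over a subspace of dimension $k-1$. Packing binary vectors on this graph gives a bound that grows with $n$.

We show that the capacity is bounded independently of $n$. It is determined by $k$ and by how far the solution of the $k$-ARI is from being diagonal. For a diagonal solution, the system stores fewer than $q^k$ patterns over an alphabet of $q$ symbols, that is, fewer than $k$ neurons with $q$ states each could represent. For a solution with scaled condition number $\chi$, the exponent $k$ becomes $1+(k-1)\chi$. Both bounds are attained up to a factor $q$.

The main tool is the following inequality (Lemma 1). If a linear map $G$ shrinks no distance in a finite set $E\subset\mathbb R^n$, and each coordinate takes at most $q$ values on $E$, then $E$ has at most $q^{\operatorname{tr}(G^TG)}$ elements. When $G$ is an orthogonal projection and $q=2$, this is the observation of Odlyzko (1988) that an $r$-dimensional subspace contains at most $2^r$ sign vectors. We prove an entropy version. Its form resembles Shearer's inequality (Chung et al., 1986) and the entropic Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009), but its hypothesis is metric and does not confine $E$ to a subspace.

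Throughout, $|x|$ is the Euclidean norm, $\|A\|$ is the induced matrix norm, and $\sigma_1(A)\ge\sigma_2(A)\ge\dots$ are the singular values of $A$, padded with zeros. For a symmetric matrix $S$ with eigenvalues $\lambda_1(S)\ge\dots\ge\lambda_n(S)$, put
$$\Lambda_k(S):=\lambda_1(S)+\dots+\lambda_k(S).$$
The matrix $S_+$ is obtained from $S$ by replacing its negative eigenvalues by zero, so $S_+\succeq S$. The vector of ones is $\mathbf 1$, and $\#E$ is the cardinality of $E$. A *difference* of $E$ is a vector $e-e'$ with $e,e'\in E$.

Section 2 collects background material. The main results are stated in Section 3 and proved in Section 4. Section 5 applies them to networked systems and Hopfield networks, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1 Matrix compounds and matrix measures

We refer to Bar-Shalom et al. (2023) for the facts in this subsection. The multiplicative compound $X^{(k)}$ lists the $k\times k$ minors of $X$ in lexicographic order. The additive compound of a square matrix $M$ is $M^{[k]}:=\frac{d}{d\varepsilon}(I+\varepsilon M)^{(k)}|_{\varepsilon=0}$. Its eigenvalues are the sums of $k$ eigenvalues of $M$ with distinct indices. For $d,d'\in\mathbb R^n$, the Cauchy–Binet formula gives

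$$M^{[2]}\,[\,d\;\;d'\,]^{(2)}=[\,Md\;\;d'\,]^{(2)}+[\,d\;\;Md'\,]^{(2)}. \tag{2}$$

A norm $|\cdot|_*$ induces the matrix measure $\mu(M):=\lim_{\varepsilon\downarrow0}(\|I+\varepsilon M\|_*-1)/\varepsilon$, which bounds the real parts of the eigenvalues of $M$ from above. A system with Jacobian $J(x)$ is $k$-contractive if

$$\mu(J^{[k]}(x))\le-\eta<0\quad\text{for all }x. \tag{3}$$

For the scaled Euclidean norm $z\mapsto|Q^{(k)}z|$, with $Q\succ0$,

$$2\mu(M^{[k]})=\Lambda_k(QMQ^{-1}+Q^{-1}M^TQ). \tag{4}$$

A norm is *monotonic* if $|z_i|\le|z_i'|$ for all $i$ implies $|z|_*\le|z'|_*$. Every diagonally weighted $L_1$, $L_2$ or $L_\infty$ norm is monotonic.

### 2.2 The $k$-ARI

We consider (1) on a convex state space $\Omega\subseteq\mathbb R^n$. The map $\Phi$ is $C^1$, and its Jacobian satisfies

$$\|J_\Phi(Cx)\|\le1\quad\text{for all }x\in\Omega. \tag{5}$$

Any other uniform bound reduces to (5) by rescaling $B$. For $P=Q^2$, with $Q\succ0$, let

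$$S:=QAQ^{-1}+Q^{-1}A^TQ+QBB^TQ+Q^{-1}C^TCQ^{-1}. \tag{6}$$

For $k\in\{1,\dots,n\}$, we say that $P$ *solves the $k$-ARI* if $S^{[k]}\prec0$, or equivalently

$$\Lambda_k(S)<0. \tag{7}$$

By Ofir et al. (2024, Thm. 1 and Remark 2), conditions (5) and (7) imply (3) in the norm $|Q^{(k)}z|$.

### 2.3 Entropy

A random variable $\xi$ with finitely many values and distribution $\pi$ has entropy $\operatorname{Ent}(\xi):=-\sum_a\pi(a)\ln\pi(a)$. This is continuous in $\pi$. If $\xi$ takes $N$ values then $\operatorname{Ent}(\xi)\le\ln N$, with equality for the uniform distribution.

## 3. Main result

We first specify what counts as a family of patterns.

**Definition 1.** Let $q\ge2$ be an integer. A set $E\subset\mathbb R^n$ is *$q$-level* if $\#\{e_i: e\in E\}\le q$ for every $i$. A 2-level set is called *binary*.

The levels may be unevenly spaced, and may differ from one coordinate to another.

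**Theorem 1.** *Consider (1) under the gain bound (5). Suppose that $P$ solves the $k$-ARI, and that*

$$T\preceq P\preceq\chi T \tag{8}$$

*for some diagonal $T\succ0$ and some $\chi\ge1$. Then there are weights $h_1,\dots,h_n\ge0$, independent of $\Phi$ and $v$, with*

$$h_1+\dots+h_n<1+(k-1)\chi,$$

*such that every random vector $\xi$ supported on finitely many equilibria of (1) satisfies*

$$\operatorname{Ent}(\xi)\le\sum_{i=1}^nh_i\operatorname{Ent}(\xi_i). \tag{9}$$

*In particular, every $q$-level set of equilibria has fewer than $q^{1+(k-1)\chi}$ elements. If $P$ is diagonal, it has fewer than $q^k$ elements.*

The theorem counts equilibria regardless of their stability. It is sharp up to a factor $q$ even for stable equilibria and a single output.

**Theorem 2.** *Fix integers $k,q\ge2$ and a real $\chi\ge1$. There exist $n\ge k$ and a system (1) on $\mathbb R^n$ with scalar output such that:*

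1. *the gain bound (5) holds, and the $k$-ARI has a solution with $I\preceq P\preceq\chi I$;*
2. *at least $q^{\lceil(k-1)\chi\rceil}$ points of $\{0,\dots,q-1\}^n$ are exponentially stable equilibria.*

Thus the capacity of this class of systems, measured in $q$-ary symbols, lies in the interval $[(k-1)\chi,\,(k-1)\chi+1)$. Both theorems rest on an exact description of the sets that can be stored.

**Definition 2.** A matrix $H\succeq0$ is *expanding on* $E\subset\mathbb R^n$ if $d^THd\ge|d|^2$ for every difference $d$ of $E$.

**Proposition 1.** *Fix $k\in\{1,\dots,n\}$, a matrix $P=Q^2$ with $Q\succ0$, and a finite set $E\subset\mathbb R^n$ with $\#E\ge2$. The following are equivalent.*

*(a) There is a system (1) on $\mathbb R^n$ satisfying (5), whose $k$-ARI is solved by $P$, and for which every point of $E$ is an equilibrium.*

*(b) Some matrix $H$ with $\operatorname{tr}H<k$ is expanding on $QE$.*

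*If (b) holds, the system in (a) can be chosen with $\operatorname{rank}H$ outputs and with every point of $E$ exponentially stable.*

Condition (b) is a semidefinite feasibility problem in one $n\times n$ matrix, and involves no compounds. The proofs are deferred to Section 4. We first discuss the scope of these results.

**Remark 1.** Inequality (9) also restricts sparse codes. Let $P$ be diagonal, and let $N\ge2$ equilibria lie in $\{0,1\}^n$. If each coordinate equals one in at most a fraction $a\le1/2$ of them, then the uniform distribution gives
$$\ln N<k\,\big(-a\ln a-(1-a)\ln(1-a)\big).$$

**Remark 2.** Without a restriction on the levels, the number of equilibria cannot be bounded. If $E$ lies on a line with unit direction $w$, then $ww^T$ is expanding on $E$ and has trace one. By Proposition 1, every finite collinear set can therefore be stored with $k=2$ and $P=I$. Avram (2026) obtains arbitrarily many stable equilibria on a ray in a different class of networks.

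The uniform gain bound is also needed. The next example shows that Euclidean 2-contraction alone does not limit the capacity.

**Example 1.** Let $a^1,\dots,a^n$ be the canonical basis of $\mathbb R^n$, with $n\ge2$, and let $c:=\mathbf 1/n$. Choose $b$ with $\sqrt2<b<\sqrt{2n/(n-1)}$. There is a smooth function $\beta$ that equals one near zero, vanishes on $[1/\sqrt2,\infty)$, and satisfies $|\beta'|\le b$. Consider

$$\dot x=-x+F(x),\qquad F(x):=c+\sum_{i=1}^n\beta(|x-a^i|)(a^i-c).$$

The open balls of radius $1/\sqrt2$ around the $a^i$ are disjoint. Hence $J_F$ has rank at most one, and $\|J_F\|\le b\sqrt{1-1/n}<\sqrt2$. By (4), condition (3) holds in the Euclidean norm with $\eta=2-\sqrt2$. Yet all $n$ binary vectors $a^i$ are exponentially stable equilibria.

Here $\sigma_1^2(J_F)+\sigma_2^2(J_F)$ is uniformly below 2. So Theorem 1 does not extend to the variant in Ofir et al. (2024, Remark 3), where a bound on such a sum replaces (5).

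## 4. Proof of main result

We need two lemmas. The first is the entropy inequality. Its proof perturbs an extremal distribution multiplicatively, a device used in network information theory by Gohari and Anantharam (2012). The variance inequality (11) that results is the one defining the maximal correlation ribbon of Beigi and Gohari (2015).

**Lemma 1.** *Let $H\succeq0$ be expanding on a finite set $E\subset\mathbb R^n$. Then every random vector $\xi$ with values in $E$ satisfies*

$$\operatorname{Ent}(\xi)\le\sum_{i=1}^nH_{ii}\operatorname{Ent}(\xi_i). \tag{10}$$

*In particular, if $E$ is $q$-level then $\#E\le q^{\operatorname{tr}H}$.*

*Proof.* We may replace $H$ by $(1+\varepsilon)H$ and let $\varepsilon\downarrow0$ at the end. So assume that $d^THd>|d|^2$ for every nonzero difference $d$ of $E$.

For a distribution $\pi$ on $E$ and $\xi\sim\pi$, define
$$V(\pi):=\sum_iH_{ii}\operatorname{Ent}(\xi_i)-\operatorname{Ent}(\xi).$$
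This continuous function attains its minimum on the simplex of distributions, and it vanishes at point masses. It suffices to show that a minimizer is a point mass. Suppose instead that a minimizer $\pi$ has at least two points in its support. All expectations below are taken with respect to $\pi$.

Let $\varphi$ be a real function on the support of $\pi$ with $\mathbb E\varphi=0$, and put $\varphi_i:=\mathbb E[\varphi\mid\xi_i]$. For small $|t|$, the measure $\pi_t:=(1+t\varphi)\pi$ is a distribution with the same support as $\pi$. Its $i$th marginal is that of $\pi$ multiplied by $1+t\varphi_i$. If $a(t)>0$ is affine in $t$, then $(-a\ln a)''=-(a')^2/a$. Therefore

$$\frac{d^2}{dt^2}V(\pi_t)\Big|_{t=0}=\mathbb E\varphi^2-\sum_iH_{ii}\,\mathbb E\varphi_i^2.$$

Since $t=0$ is a minimum,

$$\sum_iH_{ii}\,\mathbb E\varphi_i^2\le\mathbb E\varphi^2. \tag{11}$$

Put $\bar\xi:=\xi-\mathbb E\xi$, $g:=H^{1/2}\bar\xi$, and $g^i:=\mathbb E[g\mid\xi_i]$. Applying (11) to each entry of $g$ and summing gives

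$$\sum_iH_{ii}\,\mathbb E|g^i|^2\le\mathbb E|g|^2. \tag{12}$$

Let $c^i$ be the $i$th column of $H^{1/2}$. Then $|c^i|^2=H_{ii}$ and $g=\sum_i\bar\xi_ic^i$. Conditioning on $\xi_i$, and then using the Cauchy–Schwarz inequality and (12), we get

$$
\begin{aligned}
\mathbb E|g|^2&=\sum_i\mathbb E\big[\bar\xi_i\,(c^i)^Tg\big]=\sum_i\mathbb E\big[\bar\xi_i\,(c^i)^Tg^i\big]\\
&\le\Big(\sum_i\mathbb E\bar\xi_i^2\Big)^{1/2}\Big(\sum_iH_{ii}\,\mathbb E|g^i|^2\Big)^{1/2}\le\big(\mathbb E|\bar\xi|^2\big)^{1/2}\big(\mathbb E|g|^2\big)^{1/2}.
\end{aligned}
$$

Thus $\mathbb E|g|^2\le\mathbb E|\bar\xi|^2$.

Now let $\xi'$ be an independent copy of $\xi$. The difference $d:=\xi-\xi'$ is nonzero with positive probability, so
$$2\,\mathbb E|g|^2=\mathbb E[d^THd]>\mathbb E|d|^2=2\,\mathbb E|\bar\xi|^2.$$
This contradiction proves (10). Taking $\xi$ uniform on $E$ gives the last assertion. ∎

**Remark 3.** Equality holds for $E=\{0,\dots,q-1\}^n$ and $H=I$. The lemma does not follow from a bound on the affine dimension of $E$. To see this, append to each point of $\{0,1\}^r$ its own canonical basis vector of $\mathbb R^{2^r}$. The resulting binary set has affine dimension $2^r-1$, although $\operatorname{diag}(3I_r,0)$ is expanding on it and has trace $3r$.

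The second lemma converts (7) into a trace bound.

**Lemma 2.** *Let $S$ be symmetric with $\Lambda_k(S)<0$. There is a matrix $H\succeq0$ with $\operatorname{tr}H<k$ such that $z^TSz\ge0$ implies $z^THz\ge|z|^2$.*

*Proof.* Put $\nu:=-\lambda_k(S)$, which is positive, and $H:=\nu^{-1}(S+\nu I)_+$. Then $H\succeq I+\nu^{-1}S$, and
$$\operatorname{tr}H=\nu^{-1}\sum_{i=1}^k(\lambda_i(S)+\nu)=k+\nu^{-1}\Lambda_k(S)<k.\qquad∎$$

*Proof of Theorem 1.* Let $e,e'\in\Omega$ be equilibria. Put $d:=e-e'$, $z:=Qd$, and $w:=\Phi(Ce)-\Phi(Ce')$. Then $Ad=Bw$. By (5) and the convexity of $\Omega$, we have $|w|\le|Cd|$. Hence the matrix (6) satisfies

$$z^TSz=2w^TB^TPd+|B^TPd|^2+|Cd|^2\ge|B^TPd+w|^2\ge0. \tag{13}$$

Lemma 2 gives a matrix $H_0\succeq0$, depending only on $S$ and $k$, such that

$$\operatorname{tr}H_0<k\quad\text{and}\quad(Qd)^TH_0(Qd)\ge|Qd|^2 \tag{14}$$

for every difference $d$ of equilibria.

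The map $Q$ mixes the coordinates, so Lemma 1 cannot yet be used. Put $R:=QT^{-1/2}$. By (8), $I\preceq R^TR\preceq\chi I$. Define
$$K:=R^TH_0R-R^TR+I,\qquad H:=K_+.$$
For $\tilde d:=T^{1/2}d$ we have $R\tilde d=Qd$, so (14) gives $\tilde d^TH\tilde d\ge\tilde d^TK\tilde d\ge|\tilde d|^2$. Thus $H$ is expanding on the image of the set of equilibria under $T^{1/2}$.

We claim that $\operatorname{tr}H<1+(k-1)\chi$. This is clear if $H=0$. Otherwise, let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the range of $H$, and put $s:=\|RU\|^2\in[1,\chi]$. The largest eigenvalue of $U^TR^TRU$ is $s$, and the others are at least one. Therefore

$$
\begin{aligned}
\operatorname{tr}H&=\operatorname{tr}\big(H_0RUU^TR^T\big)-\operatorname{tr}\big(U^TR^TRU\big)+r\\
&\le s\operatorname{tr}H_0-(s+r-1)+r\\
&<1+(k-1)s\le1+(k-1)\chi.
\end{aligned}
$$

Since $T$ is diagonal and invertible, replacing $\xi$ by $T^{1/2}\xi$ changes none of the entropies in (9). Lemma 1 now yields (9) with $h_i:=H_{ii}$. A $q$-level set is finite, and the uniform distribution on it gives the counting bound. If $P$ is diagonal, take $T=P$ and $\chi=1$. ∎

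*Proof of Proposition 1.* That (a) implies (b) is (14).

Assume (b). Write $H=G^TG$, where $G$ has $p=\operatorname{rank}H$ rows, and pick $\gamma>1$ with $\gamma^2\operatorname{tr}H<k$. Take
$$A=-I,\qquad B=Q^{-1},\qquad C=\gamma GQ,\qquad v=0.$$
Then $S=-I+\gamma^2H$, so $\Lambda_k(S)\le-k+\gamma^2\operatorname{tr}H<0$.

It remains to construct $\Phi$. Every difference $d$ of $E$ satisfies $|Cd|\ge\gamma|Qd|$. Hence, for small $r>0$, the closed balls of radius $r$ around any two points $Ce,Ce'$, with $e\ne e'$ in $E$, are at distance at least $|Q(e-e')|$. Set $\Phi:=-Qe$ on the ball around $Ce$. This map is 1-Lipschitz on the union of the balls.

By the theorem of Kirszbraun (1934), a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space. Convolve such an extension with a smooth probability density supported in the ball of radius $r/2$. The resulting $\Phi$ is smooth, satisfies (5), and equals $-Qe$ near $Ce$. Near each $e\in E$, system (1) reads $\dot x=-x+e$. So $e$ is an exponentially stable equilibrium. ∎

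*Proof of Theorem 2.* Put $\ell:=\lceil(k-1)\chi\rceil$, and let $L>q$ be a large integer. Take $n:=\sum_{j=1}^\ell L^{2j}$, and split the coordinates into blocks of sizes $L^2,L^4,\dots,L^{2\ell}$. Let $b^j$ be the indicator vector of block $j$. The vectors $w^j:=L^{-j}b^j$ are orthonormal. Define

$$E:=\Big\{\sum_{j=1}^\ell a_jb^j:\ a_j\in\{0,\dots,q-1\}\Big\},\qquad w:=\frac1{\sqrt\ell}\sum_{j=1}^\ell w^j,\qquad P:=I+(\chi-1)ww^T.$$

Then $\#E=q^\ell$, $I\preceq P\preceq\chi I$, and $Qw=\sqrt\chi\,w$.

A nonzero difference of $E$ has the form $d=\sum_ia_iL^iw^i$, with integers $|a_i|\le q-1$. Let $j$ be the largest index with $a_j\ne0$. Then $d$ is a multiple of $w^j+\sum_{i<j}r_iw^i$, where
$$\sum_{i<j}|r_i|\le\varepsilon:=\frac{q-1}{L-1}<1.$$
Consequently $|d|^2\le\ell_L(w^Td)^2$, with $\ell_L:=\ell(1+\varepsilon^2)/(1-\varepsilon)^2$. For $z=Qd$ we have $w^Tz=\sqrt\chi\,w^Td$, so

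$$|z|^2=|d|^2+(\chi-1)(w^Td)^2\le h\,(w^Tz)^2,\qquad h:=1+\frac{\ell_L-1}{\chi}.$$

Thus the rank-one matrix $hww^T$, whose trace is $h$, is expanding on $QE$. As $L\to\infty$, $h$ tends to $1+(\ell-1)/\chi$. This limit is smaller than $k$, because $\ell-1<(k-1)\chi$. Choose $L$ so that $h<k$ and $n\ge k$, and apply Proposition 1. ∎

**Remark 4.** For $k=q=2$ and diagonal $P$, the capacity is exactly two. Theorem 2 gives two patterns. Suppose that there were three. Their images under $Q$ form a binary set, so they are not collinear.

On the plane spanned by their differences, the form $z^TSz$ has trace at most $\Lambda_2(S)<0$. In suitable orthonormal coordinates $(s,t)$ it equals $as^2-bt^2$, with $b>\max\{a,0\}$. By (13), each side of the triangle satisfies $|t|<|s|$. Label the vertices $z^0,z^1,z^2$ by increasing $s$. Then $(z^1-z^0)^T(z^2-z^1)>0$. But in a binary set every coordinate contributes a nonpositive term to this inner product, a contradiction.

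## 5. An application: the capacity of a networked system

Consider the network

$$\dot x=-Dx+W_1f(W_2x)+v \tag{15}$$

on a convex set $\Omega$. Here $D$ is diagonal, and $f$ is $C^1$ but need not act entrywise. Let $\alpha_k$ be the average of the $k$ smallest diagonal entries of $D$. Suppose that $\|J_f(W_2x)\|\le L$ on $\Omega$, with $L>0$. Ofir et al. (2024, Thm. 2) showed that (15) is $k$-contractive if

$$\alpha_k>0\quad\text{and}\quad L^2\sum_{i=1}^k\sigma_i^2(W_1)\sigma_i^2(W_2)<k\alpha_k^2. \tag{16}$$

**Corollary 1.** *If (16) holds, then every $q$-level set of equilibria of (15) has fewer than $q^k$ elements. For all $k,q\ge2$, some network satisfying (16) has a $q$-level set of $q^{k-1}$ exponentially stable equilibria.*

*Proof.* Write (15) as (1) with $(A,B,C)=(-D,LW_1,W_2)$ and $\Phi=-f/L$. Put $a:=L^2\sum_{i\le k}\sigma_i^2(W_1)$ and $b:=\sum_{i\le k}\sigma_i^2(W_2)$. The function $\Lambda_k$ is subadditive (Ky Fan's inequality), so the choice $P=tI$ gives
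$$\Lambda_k(S)\le-2k\alpha_k+ta+t^{-1}b.$$
Both sequences of singular values are nonincreasing. Chebyshev's sum inequality and (16) therefore give
$$ab\le kL^2\sum_{i\le k}\sigma_i^2(W_1)\sigma_i^2(W_2)<k^2\alpha_k^2.$$
Since $\inf_{t>0}(ta+t^{-1}b)=2\sqrt{ab}$, some $P=tI$ solves the $k$-ARI, and Theorem 1 applies.

For the second assertion, take the system of Theorem 2 with $\chi=1$. It has the form (15) with $D=W_1=I$, $f=-\Phi$, $L=1$, and $W_2=C$. It satisfies (16) because $\sum_i\sigma_i^2(C)=\gamma^2h<k$. ∎

In particular, under (16) the bound $q^k$ cannot be overcome by adding neurons or hidden units.

### 5.1 Hopfield neural networks

Consider the Hopfield network

$$\dot x=-Dx+Wf(x)+v,\qquad f(x)=[\,f_1(x_1)\ \cdots\ f_n(x_n)\,]^T, \tag{17}$$

on $\mathbb R^n$. We assume that $D\succ0$ is diagonal, and that each $f_i$ is $C^1$ with

$$0\le f_i'\le1,\qquad f_i'(0)=1. \tag{18}$$

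The *pattern* stored at an equilibrium $e$ is the output vector $f(e)$. With saturating activations the patterns may be binary even when the states are not. Distinct equilibria have distinct patterns, since $e=D^{-1}(Wf(e)+v)$.

For this model the $k$-ARI is not needed. The matrix measure condition (3) suffices, and it is used only at $x=0$, where the Jacobian is $M:=W-D$.

**Theorem 3.** *Consider (17) under (18). Suppose that $\mu(M^{[k]})<0$ for the matrix measure $\mu$ induced by some norm.*

*(a) Suppose that the norm is $|Q^{(k)}z|$ with $Q\succ0$ diagonal, or that $W$ is symmetric and the norm is arbitrary. Then every $q$-level set of stored patterns has fewer than $q^k$ elements.*

*(b) Let $k=2$. Suppose that the norm is monotonic, or that $W$ is symmetric. Then every binary set of stored patterns has at most two elements.*

*Proof.* If $W$ is symmetric then $\Lambda_k(M)$ is an eigenvalue of $M^{[k]}$, so $\Lambda_k(M)\le\mu(M^{[k]})<0$. By (4), the hypothesis then holds for the Euclidean norm. It is therefore enough to treat the first alternative in each part.

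Let $e,e'$ be equilibria, and put $d:=f(e)-f(e')$. Then $Wd=D(e-e')$. Also, $d_i=s_i(e_i-e_i')$ for some $s_i\in[0,1]$. Hence

$$d_i(Md)_i=D_{ii}\,s_i(1-s_i)(e_i-e_i')^2\ge0\quad\text{for all }i. \tag{19}$$

(a) Put $S:=QMQ^{-1}+Q^{-1}M^TQ$. By (4), $\Lambda_k(S)<0$. For $z=Qd$, inequality (19) gives
$$z^TSz=2\sum_iQ_{ii}^2\,d_i(Md)_i\ge0.$$
The diagonal matrix $Q$ maps $q$-level sets to $q$-level sets, so Lemmas 2 and 1 give the bound.

(b) Suppose that three distinct patterns $y^0,y^1,y^2$ form a binary set. They are not collinear, so
$$z:=[\,y^1-y^0\;\;\,y^2-y^0\,]^{(2)}\ne0.$$
We claim that $z_{ij}(M^{[2]}z)_{ij}\ge0$ for every pair $i<j$. Permuting the three patterns changes at most the sign of $z$, so it leaves this product unchanged.

Fix a pair with $z_{ij}\ne0$. The projections of the patterns onto the coordinates $i,j$ are then three distinct corners of an axis-parallel rectangle. Relabel them so that $d:=y^1-y^0$ has $d_j=0$, and $d':=y^2-y^0$ has $d_i'=0$. Then $z_{ij}=d_id_j'$, and (2) gives
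$$(M^{[2]}z)_{ij}=(Md)_i\,d_j'+d_i\,(Md')_j.$$
By (19),
$$z_{ij}(M^{[2]}z)_{ij}=(d_j')^2\,d_i(Md)_i+d_i^2\,d_j'(Md')_j\ge0,$$
as claimed.

It follows that, for every $\varepsilon>0$, each entry of $(I+\varepsilon M^{[2]})z$ is at least as large in modulus as the corresponding entry of $z$. Monotonicity yields $\|I+\varepsilon M^{[2]}\|_*\ge1$. So $\mu(M^{[2]})\ge0$, a contradiction. ∎

Decoupled bistable neurons suggest that the binary capacity might be exactly $2^{k-1}$. The next example shows that it is larger for every $k\ge3$.

**Example 2.** Fix $g>1$ and take $D=I$. Let every $f_i$ satisfy (18), with $f_i(s)=\operatorname{sign}(s)$ for $|s|\ge g$. Let $Z$ be the adjacency matrix of the 5-cycle, and put

$$W=g\Big(I+\tfrac18Z-\tfrac14\mathbf 1\mathbf 1^T\Big),\qquad v=-\tfrac g4\mathbf 1.$$

For $y=[\,1\ \ 1\ {-1}\ {-1}\ {-1}\,]^T$, a calculation gives
$$e:=Wy+v=g\,[\,1\ \ 1\ {-1}\ {-\tfrac54}\ {-1}\,]^T.$$
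Thus $f(e)=y$, and $e$ is an equilibrium with Jacobian $-I$. The same holds for all five cyclic shifts of $y$.

The eigenvalues of $W/g$ are $1+\frac{\sqrt5-1}{16}$ and $1-\frac{\sqrt5+1}{16}$, each with multiplicity two, and zero. Hence $\sum_{i\le3}\sigma_i^2(W)<2.96\,g^2$.

Now append $k-3$ decoupled neurons $\dot x_i=-x_i+gf_i(x_i)$, each with stable equilibria $\pm g$. The enlarged weight matrix is symmetric, and its $k$ largest squared singular values sum to less than $(k-0.04)g^2$. For $g$ close to one, this is less than $k$. The network then satisfies (16) and the hypothesis of Theorem 3(a) in the Euclidean norm. It stores $5\cdot2^{k-3}$ exponentially stable binary patterns.

So for $k\ge3$, the binary capacity of the networks in Theorem 3(a) lies in $[\frac582^k,\,2^k)$. For $k=2$, the choice $W=\frac gn\mathbf 1\mathbf 1^T$ and $v=0$, with $g<\sqrt2$, stores the two patterns $\pm\mathbf 1$. Hence Theorem 3(b) is sharp.

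### 5.2 Networks with the hyperbolic tangent

Ofir et al. (2024) single out the network

$$\dot x=-\alpha x+W\tanh(x),\qquad\alpha>0, \tag{20}$$

where $\tanh$ acts entrywise. For this network, (16) reads $\sum_{i\le k}\sigma_i^2(W)<k\alpha^2$. The outputs never reach $\pm1$, so it is natural to count equilibria that are close to saturation.

**Corollary 2.** *Suppose that $\sum_{i\le k}\sigma_i^2(W)<k\alpha^2$. Let $\theta\ge1$ satisfy*

$$\rho:=\theta\Big(1-\frac{\sigma_1(W)}{\alpha\cosh^2\theta}\Big)\ge1.$$

*Then (20) has fewer than $2^{k/\rho^2}$ equilibria $e$ with $|e_i|\ge\theta$ for all $i$.*

*Proof.* Dividing $W$ by $\alpha$, we may assume that $\alpha=1$. Put $\varepsilon:=\cosh^{-2}\theta$. For two such equilibria $e,e'$, write
$$\tanh(e)-\tanh(e')=d+r,\qquad d:=\operatorname{sign}(e)-\operatorname{sign}(e').$$
If $d_i=0$, then $|r_i|\le\varepsilon|e_i-e_i'|$ by the mean value theorem. If $d_i\ne0$, then $|e_i-e_i'|\ge2\theta\ge2$, and
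$$|r_i|\le2(1-\tanh\theta)\le2\varepsilon\le\varepsilon|e_i-e_i'|.$$
Thus $|r|\le\varepsilon|e-e'|$ and $|e-e'|\ge\theta|d|$. Since $e-e'=W(d+r)$,

$$|Wd|\ge(1-\varepsilon\sigma_1(W))\,|e-e'|\ge\rho|d|.$$

The first inequality also shows that distinct equilibria have distinct sign vectors.

Let $\sigma:=\sigma_k(W)$, which is smaller than one. The matrix
$$H:=\frac{(W^TW-\sigma^2I)_+}{\rho^2-\sigma^2}$$
is expanding on the set of these sign vectors, and
$$\operatorname{tr}H<\frac{k(1-\sigma^2)}{\rho^2-\sigma^2}\le\frac k{\rho^2}.$$
Lemma 1 completes the proof. ∎

## 6. Conclusion

Under a uniform gain bound, the $k$-ARI limits the information held in the equilibria of a Lurie system. If its solution has scaled condition number at most $\chi$, the capacity is $(k-1)\chi$ symbols, up to less than one symbol, however large the state dimension is allowed to be. For design, this means that storing $N$ binary patterns requires $(k-1)\chi>\log_2N-1$. In particular, the Hopfield networks whose convergence is certified by 2-contraction in a monotonic norm hold at most one bit in binary patterns.

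Two questions remain open. The first is the exact binary capacity for $k\ge3$, which we have located between $\frac582^k$ and $2^k$ for the networks in Theorem 3(a). The second is the capacity of Hopfield networks with nonsymmetric weights under norms that Theorem 3 does not cover, or under state-dependent metrics.

## References

F. Avram (2026). Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations. arXiv:2611.41786.

E. Bar-Shalom, O. Dalin, and M. Margaliot (2023). Compound matrices in systems and control theory: a tutorial. *Math. Control Signals Systems*, 35.

S. Beigi and A. Gohari (2015). Monotone measures for non-local correlations. *IEEE Trans. Inform. Theory*, 61(9).

E. A. Carlen and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19.

A. Cecilia, S. Zoboli, D. Astolfi, U. Serres, and V. Andrieu (2023). Generalized Lyapunov conditions for $k$-contraction: analysis and feedback design. arXiv:2311.18388.

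C.-Y. Cheng, K.-H. Lin, and C.-W. Shih (2006). Multistability in recurrent neural networks. *SIAM J. Appl. Math.*, 66(4).

F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43.

M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet (2017). On a model of associative memory with huge storage capacity. *J. Stat. Phys.*, 168.

F. Forni and R. Sepulchre (2019). Differential dissipativity theory for dominance analysis. *IEEE Trans. Automat. Control*, 64(6).

A. Gohari and V. Anantharam (2012). Evaluation of Marton's inner bound for the general broadcast channel. *IEEE Trans. Inform. Theory*, 58(2).

J. J. Hopfield (1982). Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci.*, 79(8).

M. D. Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22.

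M. Y. Li and J. S. Muldowney (1995). On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.*, 25(1).

R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh (1987). The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, 33(4).

J. S. Muldowney (1990). Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.*, 20(4).

A. M. Odlyzko (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A*, 47.

R. Ofir, A. Ovseevich, and M. Margaliot (2024). Contraction and $k$-contraction in Lurie systems with applications to networked systems. *Automatica*, 159:111341. Statement numbers refer to arXiv:2212.13440.

R. Ofir, J.-J. Slotine, and M. Margaliot (2023). $k$-Contraction in a generalized Lurie system. arXiv:2309.07514.

C. R. Richardson, M. C. Turner, and S. R. Gunn (2025). Lurie networks with robust convergent dynamics. *Trans. Machine Learning Research*.

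R. A. Smith (1986). Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 104.

C. Wu, I. Kanevskiy, and M. Margaliot (2022). $k$-contraction: theory and applications. *Automatica*, 136:110048.
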